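\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Risk}{\mathcal{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\setlist[enumerate]{label=(\roman*),leftmargin=*,itemsep=0pt}

\title{\bf Conditioning on the Treatment Can Destroy Completeness: Sharp Thresholds and Lower Bounds for Proximal Causal Inference with Gaussian Proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{ghassami2022} gave conditions for root-$n$ estimation of doubly robust functionals whose nuisance functions solve integral equations, with the proximal average causal effect as the main example. However, these conditions measure ill-posedness in the whole population, whereas the equations are posed within a treatment arm. In this paper, we determine what is lost in passing to an arm when the confounder and its proxy are jointly Gaussian and the treatment follows a logistic, probit, or similar model. We first find the exact set of coefficients for which completeness fails. When proxy and confounder have the same dimension, this set is open, does not depend on the link, and contains arbitrarily small effects of the proxy on the treatment. Then we show that in this case, for almost all coefficients, a square-integrable treatment bridge function either does not exist or is not unique. We derive lower bounds for all estimators of the causal effect, ranging from polynomial rates to non-identification, and locate the root-$n$ threshold in a scalar model. Finally, we show that the asymptotic normality theorem of Ghassami et al.\ does not hold as stated.
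\end{abstract}

\emph{Keywords: Completeness, Ill-Posedness, Bridge Functions, Minimax Lower Bounds, Proximal Causal Inference}

\section{INTRODUCTION}
\label{sec:intro}

Suppose we wish to estimate a counterfactual mean $\psi_0=\E[Y^{(a)}]$ when the confounder $U$ of a binary treatment $A$ and an outcome $Y$ is not recorded. Proximal causal inference \citep{miao2018,cui2024} replaces $U$ by two proxies: $Z$, which may affect the treatment, and $W$, which may affect the outcome. Given covariates $X$, one estimates an outcome bridge function $h_0$ and a treatment bridge function $q_0$, which solve
\begin{equation}
\label{eq:bridges}
\E[I(A=a)\{Y-h_0(W,X)\}\mid Z,X]=0,\qquad \E[I(A=a)q_0(Z,X)\mid W,X]=1.
\end{equation}
Identification through $h_0$ rests on completeness: $\E[g(U)\mid Z,A=a,X=x]=0$ should force $g=0$.

\cite{ghassami2022} embedded \eqref{eq:bridges} in a general class of problems and studied a cross-fitted doubly robust estimator. The rate condition in their Theorem 2 involves the ill-posedness of the operators $\E[\,\cdot\mid Z,X]$ and $\E[\,\cdot\mid W,X]$, in which the treatment does not appear. This is attractive, because what is known about a proxy is usually a measurement model for the whole population. The proof passes to the weighted operators in \eqref{eq:bridges} through the inequality
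\begin{equation}
\label{eq:transfer}
\big\|\E[I(A=a)f(Z,X)\mid W,X]\big\|_2\ge\sigma_1\big\|\E[f(Z,X)\mid W,X]\big\|_2,
\end{equation}
where $\sigma_1$ is a lower bound on the propensity score. This inequality can fail when $f$ changes sign. We are therefore led to ask how much of a good measurement model survives conditioning on $A$, which is a common effect of $Z$ and $U$.

Even the most familiar model does not survive. Let $Z=U+\varepsilon$, with $U$ and $\varepsilon$ independent standard normal variables, and let $P(A=1\mid U,Z)=\Phi(3U-Z)$. For $g(u)=\exp(-u^2/2+\zeta u)$, completing the square gives
\begin{equation}
\label{eq:example}
\E[A\,g(U)\mid Z]=\Phi(\zeta/2)\,\E[g(U)\mid Z].
\end{equation}
The identity extends to complex $\zeta$, and $\Phi(\zeta/2)$ has a zero at $\zeta\approx3.832+5.633i$. The real part of the corresponding $g$ is a bounded nonzero function with $\E[\Re g(U)\mid Z,A=1]=0$. Thus $Z$ is complete for $U$ in the population, but is not even boundedly complete among the treated.

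In this paper, we give the exact extent of this phenomenon for Gaussian proxies of any dimension and single-index treatment models (Section \ref{sec:complete}). We then study existence and uniqueness of the treatment bridge function, on which the doubly robust approach depends (Section \ref{sec:bridge}). These failures are not specific to one method: they yield lower bounds for every estimator, even one that knows the joint law of $(U,Z,W,A)$ (Section \ref{sec:lower}). Finally, we return to the rate condition of \cite{ghassami2022} and show that it is insufficient even when both bridge functions exist and are unique (Section \ref{sec:rate}). All proofs are in the Supplementary Materials.

\section{RELATED WORK}

Completeness is commonly justified by results for exponential families \citep{newey2003} and for models with additive errors \citep{dhaultfoeuille2011,hu2018}. To be used in the proximal framework, these structures must hold given the treatment. The simulations of \cite{ghassami2022} arrange this by making $Z$ Gaussian given $(U,A,X)$. We instead place the measurement model before the treatment, in the order of their causal graph.

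\cite{andrews2017} showed that completeness is generic in a nonparametric sense. \cite{canay2013} showed that incomplete laws are nevertheless dense, and \cite{smucler2025} used approximation arguments to study confidence sets for functionals of solutions to integral equations. \citet[Appendix A.2]{mastouri2021} gave incomplete proximal models, including one based on symmetry, and suggested that such examples may be unstable. The failure found here occurs on an open set of coefficients of a standard parametric model. To our knowledge, neither this failure nor its boundary has been described before.

The closest mathematical antecedent is \cite{mattner1993}. There, a light-tailed non-Gaussian location family is shown to be incomplete because its Laplace transform has a complex zero, and we borrow this idea. The null functions obtained in that way are exponentials, which are unbounded unless the characteristic function has a real zero. We show that selection turns a Gaussian model into a location model up to Gaussian weights, and that these weights can make the null functions bounded. When the coefficients have the other sign, the convolution kernel grows like $e^{ct^2}$ and has no Laplace transform. For that case we use an argument in the spirit of the theorem on bounded moments \citep{mikusinski1951} and of the Phragm\'en--Lindel\"of proof of the uncertainty principle of \cite{hardy1933}.

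Several works weaken the completeness, uniqueness, or ill-posedness requirements for inference \citep{kallus2021,zhang2023,bennett2022,bennett2023,ghassami2025}. Their root-$n$ results retain the existence of a solution to the adjoint equation, whose necessity goes back to \cite{severini2012}. Here that solution is the treatment bridge function, so Section \ref{sec:bridge} also limits the scope of these later results.

\section{COMPLETENESS WITHIN A TREATMENT ARM}
\label{sec:complete}

\subsection{The Model}

We fix an arm $a$. Until Section \ref{sec:rate} we suppress $X$; that is, we work in one covariate stratum.

\begin{assumption}
\label{ass:model}
The vector $(U,Z)\in\R^d\times\R^{d'}$ is nondegenerate Gaussian, with density proportional to
\[
\exp\big(-\tfrac12u^\top\Omega_Uu+u^\top\Gamma z-\tfrac12z^\top\Omega_Zz\big),
\]
where $\Gamma$ has rank $d$. The propensity score is
\[
\pi:=P(A=a\mid U,Z)=\ell(\alpha^\top Z+\beta^\top U),
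\]
where the link $\ell:\R\to(0,1)$ is monotone and not constant.
\end{assumption}

Means and intercepts are absorbed in $\ell$. The rank condition makes the law of $U$ given $Z$ a full-rank exponential family, so $Z$ is complete for $U$ in the population. We write $\Sigma_U$ and $\Sigma_Z$ for the marginal covariance matrices. Some of our results require more of the link.

\begin{definition}
\label{def:link}
A link is \emph{standard} if, for some $c\ne0$, one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $\ell(x)=\sum_{m\ge0}a_me^{-mcx}$ whenever $cx$ is sufficiently large, where the power series $\sum_m a_my^m$ is not identically zero and has a positive radius of convergence.
\item $\ell(x)=\ell_-+(\ell_+-\ell_-)\Phi(cx+c')$ for constants $\ell_-,\ell_+,c'$.
\end{enumerate}
A link is \emph{symmetric} if, for some $x_0$, $\ell(x_0+x)+\ell(x_0-x)$ is almost everywhere constant.
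\end{definition}

The logistic, probit, log-log, and complementary log-log links are standard, and the first two are symmetric. They remain standard after being rescaled or trimmed to take values in $[\epsilon,1-\epsilon]$.

We call $g$ a \emph{null function} if $\E[g(U)\mid Z,A=a]=0$ almost surely, or equivalently, $\E[\pi g(U)\mid Z]=0$. For $1\le p\le\infty$, we say that $Z$ is \emph{$p$-complete} in arm $a$ if the only null function in $L_p(P_U)$ is zero.

\subsection{The Threshold}

If $\alpha$ is in the range of $\Gamma^\top$, which is automatic when $d'=d$, define $v$, $\kappa$, and $\kappa_p$ by
\begin{equation}
\label{eq:kappa}
\alpha=-\Gamma^\top v,\qquad \kappa=v^\top\beta,\qquad \kappa_p=v^\top\big(\Omega_U-p^{-1}\Sigma_U^{-1}\big)v.
\end{equation}
The last matrix is positive definite, since $\Omega_U-\Sigma_U^{-1}=\Gamma\Omega_Z^{-1}\Gamma^\top$.

\begin{theorem}
\label{thm:complete}
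Suppose Assumption \ref{ass:model} holds, and let $1\le p\le\infty$.
\begin{enumerate}
\item If $\alpha$ is in the range of $\Gamma^\top$ and $\kappa>\kappa_p$, then the null functions in $L_p(P_U)$ form an infinite-dimensional space, and one of them satisfies $\E[g(U)]=1$.
\item If the link is standard, then $Z$ is $p$-complete in arm $a$ in all other cases, except possibly when $p=\infty$ and $\kappa=\kappa_\infty>0$.
\end{enumerate}
\end{theorem}

For any $\beta\ne0$, the set $\{v:\kappa>\kappa_p\}$ is an open ellipsoid with the origin on its boundary. Hence an arbitrarily small effect of $Z$ on $A$ can destroy completeness. The ellipsoid does not depend on the link, so overlap offers no protection, even if $0.49\le\pi\le0.51$. A surplus proxy does offer protection: if $d'>d$, almost every $\alpha$ lies outside the range of $\Gamma^\top$.

\begin{remark}
Let $U$ and $Z$ be scalar, with unit variances and correlation $\rho$. Then $\kappa>\kappa_\infty$ reads $\alpha(\alpha+\rho\beta)<0$. Since $\E[\alpha Z+\beta U\mid Z]=(\alpha+\rho\beta)Z$, this says that the association of $Z$ with the treatment changes sign upon adjustment for $U$. Apart from the boundary case, bounded completeness therefore fails for a standard link exactly when the effect of $Z$ on $A$ is subject to Simpson's paradox.
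\end{remark}

\section{EXISTENCE AND UNIQUENESS OF THE TREATMENT BRIDGE FUNCTION}
\label{sec:bridge}

We call $q$ a treatment bridge function if
\begin{equation}
\label{eq:latent}
\E[\pi q(Z)\mid U]=1.
\end{equation}
For integrable $q$, this is equivalent to the second equation in \eqref{eq:bridges} whenever $W$ is complete for $U$ and independent of $(Z,A)$ given $U$. An example is $W=U+\varepsilon_W$ with an independent Gaussian or Laplace error. In this section $d'=d$. Exchanging the roles of $U$ and $Z$ in \eqref{eq:kappa}, we define
\[
\beta=-\Gamma v^*,\qquad \kappa^*_p=v^{*\top}\big(\Omega_Z-p^{-1}\Sigma_Z^{-1}\big)v^*.
\]
The exchange leaves $\kappa$ unchanged, because $v^\top\beta=-\alpha^\top\Gamma^{-1}\beta=\alpha^\top v^*$.

\begin{theorem}
\label{thm:bridge}
Suppose Assumption \ref{ass:model} holds with $d'=d$, a standard link, and $\kappa\ne0$. Let $1\le p\le\infty$.
\begin{enumerate}
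\item If $\kappa<\kappa_p^*$, then \eqref{eq:latent} has no solution in $L_p(P_Z)$.
\item If $\kappa>\kappa_p^*$, then $\E[\pi f(Z)\mid U]=0$ for all $f$ in an infinite-dimensional subspace of $L_p(P_Z)$. In particular, a solution of \eqref{eq:latent} is never unique.
\item If $\inf\ell>0$, then \eqref{eq:latent} has a bounded solution if and only if $\kappa\ge\kappa^*_\infty$.
\item If $\inf\ell>0$, the link is symmetric, and $d=1$, then \eqref{eq:latent} has a solution in $L_p(P_Z)$ whenever $\kappa>\kappa_p^*$.
\end{enumerate}
\end{theorem}

The efficiency result of \cite{cui2024}, on which \cite{ghassami2022} build, is stated at laws where both bridge functions exist and are unique. By parts (i) and (ii) with $p=2$, the present model contains no such law outside the Lebesgue-null set of coefficients on which $\kappa\in\{0,\kappa_2^*\}$. Part (ii) also shows that \eqref{eq:transfer} fails for every positive constant: for these $f$ its left side is zero, while its right side is positive if $f\ne0$ and $W$ is complete for $U$.

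\begin{remark}
The condition $\kappa\ne0$ cannot be dropped. In the scalar model with logistic propensity score $\{1+\exp(-U+rZ)\}^{-1}$ and $\rho>0$, the function $q(z)=1+\exp\{-z/\rho-(1-\rho^2)/(2\rho^2)\}$ solves \eqref{eq:latent} when $r=0$. By part (i), no integrable solution exists for any other $r<\rho$, however close to zero.
\end{remark}

\section{LOWER BOUNDS FOR THE CAUSAL EFFECT}
\label{sec:lower}

We now complete the model with an outcome proxy and a binary outcome.

\begin{assumption}
\label{ass:outcome}
Given $U$, the proxy $W$ is independent of $(Z,A)$. There are a ball $\mathcal B$, a positive semidefinite matrix $J$, and $c_0,c_1>0$ such that its conditional density satisfies
\[
p(w\mid u)\ge c_0\exp\big(-\tfrac12u^\top Ju-c_1|u|\big)\qquad\text{for all }u\in\R^d,\ w\in\mathcal B.
\]
The outcome is binary, with $P(Y^{(a)}=1\mid U,W,Z,A)=\mu(U,W)$, and $Y^{(1-a)}$ is an independent fair coin.
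\end{assumption}

For $W=U+\varepsilon_W$, one can take $J=\operatorname{var}(\varepsilon_W)^{-1}$ if the error is Gaussian, and $J=0$ if it is Laplace, logistic, or Student. The conditional independence and positivity assumptions of the proximal framework hold. We fix the law of $(U,Z,W,A)$ and define
\[
\Risk_n=\inf_{\hat\psi}\ \sup_{0\le\mu\le1}\ \E\big|\hat\psi-\E[\mu(U,W)]\big|,
\]
where $\hat\psi$ is based on $n$ independent copies of $(Z,W,A,Y)$ and may depend on the fixed law. Since the mean in the other arm is known, $\Risk_n$ is also the minimax risk for the average causal effect.

Let $\bar P$ be the Gaussian law obtained by replacing $\Omega_U$ with $\Omega_U+J$ in Assumption \ref{ass:model}. Let $\bar\kappa_p$ be its threshold in \eqref{eq:kappa}, and let $\bar\rho$ be the largest canonical correlation of $U$ and $Z$ under $\bar P$.

\begin{theorem}
\label{thm:lower}
Suppose Assumptions \ref{ass:model} and \ref{ass:outcome} hold, $\inf\ell>0$, and $\alpha$ is in the range of $\Gamma^\top$.
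\begin{enumerate}
\item If $\kappa>\bar\kappa_p$ for some $p\in(1+\bar\rho^2,\infty]$, then for some $c>0$ and all $n$,
\[
\Risk_n\ge c\,n^{-(1+\bar\rho^2)/(2p)}.
\]
If $p=\infty$, there are two choices of $\mu$, with different causal effects, under both of which $Y$ is a fair coin independent of $(Z,W,A)$.
\item If $d'=d$, the link is standard, and $\kappa<0$, then $\sqrt n\,\Risk_n\to\infty$.
\item Let $d=1$, let $W-U$ be an independent standard Laplace error, and take $J=0$. For any fixed $j$, parts (i) and (ii) remain true if $\mu$ is required to admit an outcome bridge function whose derivatives of orders $0,\dots,j$ are bounded by one.
\end{enumerate}
\end{theorem}

When $p=\infty$, the constant $h_0=1/2$ solves the first equation in \eqref{eq:bridges}, and the effect is still not identified. Part (iii) shows that a fixed amount of smoothness of $h_0$ does not remove the bounds. In the scalar case, our results combine into the following picture.

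\begin{corollary}
\label{cor:scalar}
Suppose Assumptions \ref{ass:model} and \ref{ass:outcome} hold with $J=0$, and with scalar $U$ and $Z$ of unit variance and correlation $\rho\in(0,1)$. Let $\pi=\ell(U-rZ)$, where $\ell$ is standard and symmetric and $\inf\ell>0$. Put
\[
r^*=\frac{1+\rho^2}{2\rho},\qquad \theta=\frac{\rho(r-\rho)}{1-\rho^2}.
\]
Then the entries of Table \ref{tab:phase} hold, where for $\rho\le r<r^*$ we have $\theta r^*/r<1/2$ and
\begin{equation}
\label{eq:poly}
n^{-\theta r^*/r-o(1)}\le\Risk_n\le n^{-\theta+o(1)}.
\end{equation}
\end{corollary}

\begin{table}[ht]
\caption{The scalar model with propensity score $\ell(U-rZ)$.}
\label{tab:phase}
\centering
\begin{tabular}{|llll|}
\hline
Range of $r$ & $2$-complete & Treatment bridge in $L_2$ & Minimax risk\\ \hline
$r<0$ & yes & none & $\sqrt n\,\Risk_n\to\infty$\\
$0<r<\rho$ & no & none & $\Risk_n\asymp1$\\
$\rho\le r<1/r^*$ & no & none & as in \eqref{eq:poly}\\
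$1/r^*\le r<r^*$ & yes & none & as in \eqref{eq:poly}\\
$r>r^*$ & yes & exists, not unique & $\Risk_n\asymp n^{-1/2}$\\ \hline
\end{tabular}
\end{table}

Thus, for $r\notin\{0,r^*\}$, root-$n$ estimation is possible if and only if $r>r^*$. The coefficient of the proxy must oppose that of the confounder and exceed it in size by the factor $r^*>1$.

\section{THE RATE CONDITION FOR ASYMPTOTIC NORMALITY}
\label{sec:rate}

For a function class $\mathcal H$, \cite{ghassami2022} define
\[
\tau_h(\delta)=\sup\big\{\|h\|_2:\ h\in\mathcal H,\ \|\E[h(W,X)\mid Z,X]\|_2\le\delta\big\},
\]
and define $\tau_q$ symmetrically. Let $r_h$ be the rate of the projected error $\|\E[I(A=a)(\hat h-h_0)\mid Z,X]\|_2$, and let $r_q$ be its counterpart for $\hat q$. Their Theorem 2 states that the cross-fitted average $\hat\psi$ of $I(A=a)\hat q(Y-\hat h)+\hat h$ is root-$n$ asymptotically normal. Its hypotheses, their Assumptions 2 and 3, are boundedness, overlap, $L_2$ consistency of $\hat h$ and $\hat q$, and
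\begin{equation}
\label{eq:ratecond}
\min\{r_h\tau_q(r_q),\ r_q\tau_h(r_h)\}=o(n^{-1/2}).
\end{equation}
One might hope that the statement holds once the failures of the previous sections are excluded. The next example, with binary proxies, shows that it does not.

\begin{proposition}
\label{prop:counter}
For every $\nu\in(1/4,1/2)$, there is a proximal model with propensity score in $[3/8,3/4]$, completeness in both arms, and unique bounded bridge functions for arm $1$, in which $\tau_h(\delta)\le3\delta$ and $\tau_q(\delta)\le3\delta$ for all function classes. In this model there are bounded, $L_2$-consistent nuisance estimators with $r_h=r_q=n^{-\nu}$, so that \eqref{eq:ratecond} holds, for which $\sqrt n\,|\hat\psi-\psi_0|\to\infty$ in probability.
\end{proposition}

The range of $\nu$ cannot be enlarged upward. By the Cauchy--Schwarz inequality, the bias is at most of order $\min\{r_h\|\hat q-q_0\|_2,\ r_q\|\hat h-h_0\|_2\}$, so $\nu=1/2$ suffices with no condition on ill-posedness. In this sense, even a well-posed population operator does not lower the required exponent. The step \eqref{eq:transfer} is avoided by defining $\tau_h$ and $\tau_q$ with the weight $I(A=a)$ inside the conditional expectations. Theorem \ref{thm:bridge}(ii) shows that the resulting condition cannot be deduced from a measurement model and overlap.

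\section{CONCLUSION}

We have shown that a proxy can be complete in the population and incomplete within a treatment arm, and we have found the exact threshold for Gaussian proxies with standard treatment models. A single scalar $\kappa$, compared with explicit quadratic forms, governs completeness, the treatment bridge function, and our lower bounds. Assumptions on the relevance of proxies are therefore also assumptions on how treatment is assigned.

Some questions remain open. The two exponents in \eqref{eq:poly} agree only at the ends of the range, and we have not determined the rate for $r<0$. We also do not determine the width of the identified set, and our constants can be very small: in \eqref{eq:example}, $|\E[g(U)]|$ is less than $10^{-5}\sup|g|$. Our results concern the validity of assumptions and asymptotic guarantees, and do not by themselves imply a large bias at moderate sample sizes.

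\newpage
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}
\appendix

\section{AUXILIARY RESULTS}

We use four classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item If a function on a Euclidean space is integrable against every exponential and its Laplace transform vanishes, then it is zero almost everywhere.
\item (Hadamard) An entire function of order at most $j\in\{0,1,2\}$ with finitely many zeros is a polynomial times $e^Q$, where $Q$ is a polynomial of degree at most $j$.
\item (Phragm\'en--Lindel\"of) If an entire function of order at most $2$ is bounded by $C$ on the sides of a sector narrower than a right angle, then it is bounded by $C$ in the sector.
\item \citep{nelson1973} If $(U,Z)$ is Gaussian with largest canonical correlation $\rho$, then $\|\E[G(U)\mid Z]\|_s\le\|G(U)\|_{1+\rho^2(s-1)}$ for $1\le s<\infty$.
\end{enumerate}
Throughout, $N$ is an independent standard normal variable. For $\kappa>0$, we put
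\[
M(x)=\E[\ell(x+\sqrt\kappa N)].
\]

\begin{lemma}
\label{lem:zeros}
If $\ell:\R\to[0,1]$ is monotone and not constant, then $M$ extends to an entire function with infinitely many zeros.
\end{lemma}

\begin{proof}
As a convolution of $\ell$ with a normal density, $M$ is entire and satisfies $|M(\zeta)|\le\exp\{(\Im\zeta)^2/(2\kappa)\}$. On $\R$ it is positive, bounded, and strictly monotone. If it had finitely many zeros, (F2) would give $M(x)=|S(x)|e^{\Re Q(x)}$ on $\R$, with polynomials $S$ and $Q$ and $\deg Q\le2$. A bounded function of this form is constant or tends to zero at both ends of the line, which is a contradiction.
\end{proof}

\begin{lemma}
\label{lem:tilt}
Under Assumption \ref{ass:model}, let $\alpha=-\Gamma^\top v$ with $v\ne0$. Let $\Lambda$ be a symmetric matrix such that $D=\Omega_U+\Lambda$ is positive definite and $Dv=\beta$. Then $\kappa>0$, and for every $\zeta\in\mathbb C$ the function $g_\zeta(u)=\exp(-\frac12u^\top\Lambda u+\zeta\beta^\top u/\kappa)$ satisfies
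\[
\E[\pi g_\zeta(U)\mid Z=z]=M(\zeta)\,\E[g_\zeta(U)\mid Z=z]\qquad\text{for all }z.
\]
\end{lemma}

\begin{proof}
We have $\kappa=v^\top Dv>0$. For real $\zeta$, the function $u\mapsto g_\zeta(u)p(u\mid z)$ is proportional to the normal density with mean $D^{-1}(\Gamma z+\zeta\beta/\kappa)$ and covariance $D^{-1}$. Under this density, $\alpha^\top z+\beta^\top U$ has mean $\alpha^\top z+v^\top\Gamma z+\zeta=\zeta$ and variance $\beta^\top D^{-1}\beta=\kappa$. This proves the identity for real $\zeta$, and both sides are entire in $\zeta$.
\end{proof}

The remaining lemmas give the converse. Let $\G$ be the set of real functions $f$ on $\R$ with $\int|f(t)|e^{\epsilon t^2}dt<\infty$ for some $\epsilon>0$. A \emph{Gaussian function} is a positive multiple of a normal density. Its Laplace transform has no complex zeros. For $f\in\G$ and $\kappa\ne0$, define
\[
\Lap f(s)=\int f(t)e^{st}dt,\qquad \K f(s)=\int f(t)e^{st}\ell(\kappa t-s)\,dt.
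\]
The function $\K f$ is continuous on $\R$, as follows by substituting $t+s/\kappa$ for $t$ and using the continuity of translation in $L_1$.

\begin{lemma}
\label{lem:reduce}
Under Assumption \ref{ass:model}, let $\alpha=-\Gamma^\top v$ and $\kappa\ne0$. Suppose $g\in L_p(P_U)$, with $1\le p\le\infty$, satisfies $\E[\pi g(U)\mid Z]=\iota$, where $\iota\in\{0,1\}$. Put $\phi(u)=\exp(-\frac12u^\top\Omega_Uu)$, and for $y\in\beta^\perp$ put $\phi_y(t)=\phi(y+tv)$ and $f_y(t)=(g\phi)(y+tv)$. Then for almost every $y$, we have $f_y\in\G$ and $\K f_y=\iota\Lap\phi_y$ on $\R$. Moreover,
\begin{equation}
\label{eq:fiber}
f_y(t)e^{\kappa t^2/2}=H_y(t)\exp\{-\tfrac12(\kappa_p-\kappa)t^2+\xi_yt\},\qquad H_y\in L_p(\R),\ \xi_y\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Since $\kappa\ne0$, each $u$ is uniquely of the form $y+tv$, with $t=\beta^\top u/\kappa$. Since $\Omega_U-\Sigma_U^{-1}$ is positive definite, $\int|g\phi|e^{\epsilon|u|^2}du<\infty$ for some $\epsilon>0$. Also, $g(u)\exp\{-u^\top\Sigma_U^{-1}u/(2p)\}$ belongs to $L_p(\R^d)$. Fubini's theorem gives $f_y\in\G$ and \eqref{eq:fiber} for almost every $y$.

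The map $z\mapsto\vartheta=\Gamma z$ is onto, so the hypothesis says that
\begin{equation}
\label{eq:theta}
\int e^{\vartheta^\top u}\phi(u)\{g(u)\ell(\beta^\top u-v^\top\vartheta)-\iota\}\,du=0\qquad\text{for almost every }\vartheta\in\R^d.
\end{equation}
Write $\vartheta=\eta+s\beta/\kappa$ with $\eta\in v^\perp$. Then $\vartheta^\top u=\eta^\top y+st$ and $\beta^\top u-v^\top\vartheta=\kappa t-s$. Hence
\[
\int_{\beta^\perp}e^{\eta^\top y}\{\K f_y(s)-\iota\Lap\phi_y(s)\}\,dy=0\qquad\text{for almost every }(\eta,s).
\]
The left side is continuous in $\eta$, and the maps $y\mapsto\eta^\top y$ exhaust the linear forms on $\beta^\perp$. By (F1), the expression in braces vanishes for almost every $(y,s)$. Continuity in $s$ completes the proof.
\end{proof}

\begin{lemma}
\label{lem:positive}
Let $\ell$ be a link, $\kappa>0$, $f\in\G$, and $F(t)=f(t)e^{\kappa t^2/2}$.
\begin{enumerate}
\item If $\K f=0$ and $e^{\xi t}F(t)\in L_p(\R)$ for some $\xi\in\R$ and $1\le p<\infty$, then $f=0$.
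\item If $F\in\G$ and $F_0(t)=f_0(t)e^{\kappa t^2/2}$ is a Gaussian function, then $\K f\ne\Lap f_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $k_0(x)=e^{-\kappa x^2/2}$ and $k(x)=k_0(x)\ell(-\kappa x)$. Completing squares gives
\[
e^{-\kappa x^2/2}\K f(\kappa x)=(F*k)(x),\quad e^{-\kappa x^2/2}\Lap f_0(\kappa x)=(F_0*k_0)(x),\quad \Lap k(\zeta)=M(-\zeta)\Lap k_0(\zeta).
\]

For (i), put $F_1=e^{\xi t}F$ and $k_1=e^{\xi t}k$, so that $F_1*k_1=0$. The Fourier transform of $k_1$ is entire and not identically zero. Therefore the distributional Fourier transform of $F_1$ is supported on a set with no accumulation point. Let $\varphi$ be a Schwartz function whose Fourier transform is supported in a compact interval containing at most one point of this set. Then $F_1*\varphi$ is a polynomial times $e^{i\omega t}$ for some real $\omega$. It lies in $L_p$, so it vanishes. Thus the Fourier transform of $F_1$ has empty support, and $f=0$.

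For (ii), if $\K f=\Lap f_0$, taking Laplace transforms gives $M(-\zeta)\Lap F(\zeta)=\Lap F_0(\zeta)$ on $\mathbb C$. The left side has a zero by Lemma \ref{lem:zeros}, and the right side has none.
\end{proof}

\begin{lemma}
\label{lem:negative}
Let $\kappa<0$, and let $\ell:\R\to[0,1]$ be monotone, not constant, and of type (a) or (b) in Definition \ref{def:link}. Let $f\in\G$, and let $f_0$ be zero or a Gaussian function. If $\K f=\Lap f_0$, then $f=f_0=0$.
\end{lemma}

\begin{proof}
Substitute $(-s/c,-ct)$ for $(s,t)$, and rename the functions. We may then assume that $c=1$ in Definition \ref{def:link} and that, for some $b>0$,
\begin{equation}
\label{eq:neg}
\int f(t)e^{st}\ell(s+bt)\,dt=\Lap f_0(s)\qquad\text{for all }s\in\R.
\end{equation}
Steps 1--3 treat type (a), and Step 4 treats type (b).

\medskip\noindent{\bf Step 1.}
Choose $B\ge1$ with $|a_m|\le B^{m+1}$. Choose $x_1$ such that, for $x\ge x_1$, the expansion of $\ell$ holds and $Be^{-x}\le1/2$. For real $\lambda\ge0$ and $x\ge x_1$,
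\begin{equation}
\label{eq:tail}
\Big|\ell(x)-\sum_{0\le m<\lambda}a_me^{-mx}\Big|\le2B(Be^{-x})^\lambda.
\end{equation}
Define $\tilde f(t)=\sum_{m\ge0}a_me^{-bm(t+m)}f(t+m)$, and fix $R\in\R$. For $s\ge0$,
\[
\sum_m|a_m|\int_R^\infty e^{-bm(t+m)}|f(t+m)|e^{st}dt\le\sum_m|a_m|e^{-bm(R+m)}\int|f(t)|e^{st}dt\le Ce^{Cs^2},
\]
because $b>0$ and $f\in\G$. Hence the series defining $\tilde f$ converges almost everywhere, and
\[
G(s)=\int_R^\infty\{\tilde f(t)-f_0(t)\}e^{s(t-R)}dt
\]
is entire, is bounded on $\{\Re s\le0\}$, and satisfies $|G(s)|\le Ce^{C(\Re s)^2}$. Constants may depend on $R$.

We claim that $G$ is also bounded on the positive real axis. Shifting the variable in each term gives
\[
\int_R^\infty\tilde f(t)e^{st}dt=\int_R^\infty f(t)e^{st}\sum_{0\le m<t-R}a_me^{-m(s+bt)}\,dt.
\]
Let $s\ge\max(0,x_1-bR)$. By \eqref{eq:tail} with $\lambda=t-R$, the last integral differs from the left side of \eqref{eq:neg} by at most
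\[
e^{sR}\int_{-\infty}^R|f(t)|\,dt+2Be^{sR}\int_R^\infty|f(t)|(Be^{-bt})^{t-R}dt\le Ce^{sR}.
\]
Here $(Be^{-bt})^{t-R}$ is bounded because $b>0$. Also, $\int_R^\infty f_0(t)e^{st}dt$ differs from $\Lap f_0(s)$ by at most $Ce^{sR}$. The claim now follows from \eqref{eq:neg}.

\medskip\noindent{\bf Step 2.}
Enlarge $C$ so that $|G(s)|\le Ce^{C(\Re s)^2}$ on $\mathbb C$ and $|G|\le C$ on $[0,\infty)$. For $\eta>0$ and $s=x+iy$, we have $|G(s)e^{i\eta s^2}|=|G(s)|e^{-2\eta xy}$. This is at most $C$ on both sides of the sector $\{0\le2\eta y\le Cx\}$, and so on the whole sector by (F3). Letting $\eta\to0$ gives $|G|\le C$ in the open first quadrant. The same holds in the fourth quadrant by conjugation. Thus $G$ is bounded on $\mathbb C$, and is constant. It tends to zero as $s\to-\infty$, so $G=0$. By (F1), and since $R$ was arbitrary, $\tilde f=f_0$ almost everywhere.

\medskip\noindent{\bf Step 3.}
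Put $F(t)=f(t)e^{-bt^2/2}$ and $F_0(t)=f_0(t)e^{-bt^2/2}$. The identity $\tilde f=f_0$ becomes $\sum_ma_me^{-bm^2/2}F(t+m)=F_0(t)$. Taking Laplace transforms,
\[
\Theta(e^{-\zeta})\Lap F(\zeta)=\Lap F_0(\zeta)\quad\text{on }\mathbb C,\qquad\text{where }\Theta(y)=\sum_ma_me^{-bm^2/2}y^m.
\]
The function $\Theta$ is entire of order zero and is not identically zero. If $f_0=0$, it follows that $f=0$.

Suppose that $f_0$ is Gaussian. Then $\Theta$ has no zero outside the origin, and by (F2) it is a monomial. So exactly one $a_m$ is nonzero, it is positive, and $f(t)=a_m^{-1}e^{bmt}f_0(t-m)$ is a Gaussian function. For this $f$, equation \eqref{eq:neg} also holds with $a_me^{-mx}$ in place of $\ell(x)$. Under the density proportional to $f(t)e^{st}$, the variable $s+bt$ is normal, with a fixed positive variance and a mean that ranges over $\R$ as $s$ does. By (F1), $\ell(x)=a_me^{-mx}$ almost everywhere. This is impossible, since $\ell$ is bounded, monotone, and not constant.

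\medskip\noindent{\bf Step 4.}
Let $\ell$ be of type (b). Then $\ell=\ell_1$, where $\ell_\sigma(x)=\E[\ell_0(x+\sigma N)]$ and $\ell_0$ is a step function with two distinct values in $[0,1]$. Put
\[
\tau=\min(b^{-1},b^{-2}),\qquad\sigma^2=1-b^2\tau,\qquad\lambda=1-b\tau.
\]
Let $\bar f$ and $\bar f_0$ be the convolutions of $f$ and $f_0$ with the centered normal density $\varphi_\tau$ of variance $\tau$. Both are entire and belong to $\G$, and each vanishes only if the original function does. Completing the square gives
\[
\int\varphi_\tau(t'-t)e^{st'}\ell_\sigma(\lambda s+bt')\,dt'=e^{st+\tau s^2/2}\ell(s+bt).
\]
Therefore \eqref{eq:neg} implies
\[
\int\bar f(t)e^{st}\ell_\sigma(\lambda s+bt)\,dt=\Lap\bar f_0(s).
\]

If $b>1$, then $\sigma=0$ and $\lambda>0$. This is \eqref{eq:neg} with $b/\lambda$ in place of $b$ and with the link $x\mapsto\ell_0(\lambda x)$. That link is a nonzero constant on a half-line, so it is of type (a), and $\bar f=\bar f_0=0$ by the case already proved.

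If $b\le1$, then $\lambda=0$, and (F1) gives $\bar f(t)\ell_\sigma(bt)=\bar f_0(t)$ almost everywhere. If $f_0=0$, the entire function $\bar f$ vanishes on a half-line, so $f=0$. If $f_0$ is Gaussian, then $\bar f/\bar f_0$ is entire and its product with $\ell_\sigma(bt)$ is one. For $\sigma=0$ this is impossible because $\ell_0$ is a nonconstant step function. For $\sigma>0$ it is impossible because $\ell_\sigma$ is entire and has a zero, by Lemma \ref{lem:zeros}.
\end{proof}

\section{PROOFS}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
\emph{Part (i).} Put $\gamma=\beta-(\Omega_U-p^{-1}\Sigma_U^{-1})v$, so that $v^\top\gamma=\kappa-\kappa_p>0$. The matrix
\[
B=\frac{\gamma\gamma^\top}{v^\top\gamma}+I_d-\frac{vv^\top}{|v|^2}
\]
is positive definite, and $Bv=\gamma$. Hence $\Lambda=B-p^{-1}\Sigma_U^{-1}$ satisfies the hypotheses of Lemma \ref{lem:tilt}. Since $B$ is positive definite,
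\begin{equation}
\label{eq:slack}
e^{c|u|}g_\zeta(u)\in L_p(P_U)\qquad\text{for all }c\in\R,\ \zeta\in\mathbb C.
\end{equation}
If $M(\zeta)=0$, the real and imaginary parts of $g_\zeta$ are null functions. There are infinitely many such $\zeta$ by Lemma \ref{lem:zeros}, and the functions $g_\zeta$ are linearly independent because $\beta\ne0$. Finally, $\E[g_\zeta(U)]$ is the exponential of a quadratic polynomial in $\zeta$, so it is not zero. The null function $\Re\{g_\zeta/\E[g_\zeta(U)]\}$ has mean one.

\emph{Part (ii).} Let $g\in L_p(P_U)$ be a null function, and let $\phi$ be as in Lemma \ref{lem:reduce}. The function $g\phi$ is integrable against every exponential. There are four cases.

First, suppose $\alpha$ is not in the range of $\Gamma^\top$. Then $z\mapsto(\Gamma z,\alpha^\top z)$ is onto $\R^{d+1}$. Hence, for almost every $x$, we have $\int e^{\vartheta^\top u}(g\phi)(u)\ell(x+\beta^\top u)\,du=0$ for almost every $\vartheta$, and so for every $\vartheta$. Since $\ell>0$, (F1) gives $g=0$.

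Second, suppose $\kappa=0$. Equation \eqref{eq:theta} still holds, with $\iota=0$. If $v=0$, (F1) gives $g=0$ directly. If $v\ne0$, write $u=y+tv$ and $\vartheta=\eta+sv/|v|^2$, with $y,\eta\in v^\perp$. Then $\vartheta^\top u=\eta^\top y+st$, and the argument of $\ell$ is $\beta^\top y-s$. By (F1) in the variable $y$,
\[
\ell(\beta^\top y-s)\int e^{st}(g\phi)(y+tv)\,dt=0\qquad\text{for almost every }(y,s).
\]
Dividing by $\ell$ and applying (F1) in $t$ gives $g=0$.

Third, if $\kappa<0$, Lemmas \ref{lem:reduce} and \ref{lem:negative} give $f_y=0$ for almost every $y$, so $g=0$.

Fourth, let $0<\kappa\le\kappa_p$. By \eqref{eq:fiber}, Lemma \ref{lem:positive}(i) applies to almost every $f_y$. We use exponent $1$ if $\kappa<\kappa_p$, and exponent $p$ if $\kappa=\kappa_p$ and $p<\infty$. Again $g=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bridge}]
Since $\Gamma$ is invertible, Assumption \ref{ass:model} also holds with $U$ and $Z$ exchanged. We apply the previous results in this form.

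\emph{Part (i).} Suppose $q\in L_p(P_Z)$ solves \eqref{eq:latent}. Lemma \ref{lem:reduce} with $\iota=1$ gives a $y$ with $\K f_y=\Lap\phi_y$, where $\phi_y$ is a Gaussian function. If $\kappa<0$, this contradicts Lemma \ref{lem:negative}. If $0<\kappa<\kappa_p^*$, then $f_ye^{\kappa t^2/2}\in\G$ by \eqref{eq:fiber} and H\"older's inequality. Moreover, $\phi_ye^{\kappa t^2/2}$ is a Gaussian function because $\kappa<\kappa^*_\infty$. This contradicts Lemma \ref{lem:positive}(ii).

\emph{Part (ii).} This is Theorem \ref{thm:complete}(i).

\emph{Part (iii).} Necessity follows from part (i). For sufficiency, put $\gamma=\alpha-\Omega_Zv^*$ and $\delta=\gamma^\top v^*=\kappa-\kappa^*_\infty\ge0$. We show that a noisy version of $\gamma^\top Z$, namely $S=\gamma^\top Z+\sqrt\delta N$, makes the treatment independent of $U$. The vector $\varepsilon=\Omega_ZZ-\Gamma^\top U$ is independent of $U$, has covariance $\Omega_Z$, and satisfies $\operatorname{cov}(\varepsilon,Z)=I_d$. We have
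\[
\alpha^\top Z+\beta^\top U-S=v^{*\top}\varepsilon-\sqrt\delta N.
\]
The right side has variance $\kappa^*_\infty+\delta=\kappa$. It is uncorrelated with $U$, and its covariance with $S$ is $v^{*\top}\gamma-\delta=0$. It is therefore independent of $(U,S)$, and $\E[\pi\mid U,S]=M(S)$. Define
\[
q(z)=\E\big[1/M(\gamma^\top z+\sqrt\delta N)\big].
\]
Then $0<q\le1/\inf\ell$, and $\E[\pi q(Z)\mid U]=\E[\pi/M(S)\mid U]=1$.

\emph{Part (iv).} By part (iii), we may assume $\kappa^*_p<\kappa<\kappa^*_\infty$. Then $\Lambda=\alpha/v^*-\Omega_Z$ lies in $(-p^{-1}\Sigma_Z^{-1},0)$. The functions $q_\zeta(z)=\exp(-\Lambda z^2/2+\zeta\alpha z/\kappa)$ belong to $L_p(P_Z)$, and by Lemma \ref{lem:tilt} they satisfy $\E[\pi q_\zeta\mid U]=M(\zeta)\E[q_\zeta\mid U]$.

Symmetry of the link gives $M(x_0+\zeta)+M(x_0-\zeta)=2M(x_0)$. Hence $\Re M(x_0+iy)=M(x_0)>0$ for all real $y$. Since $1/q_{x_0}$ is a Gaussian function, Fourier inversion gives an integrable complex function $\omega$ with $\int q_{x_0+iy}(z)\omega(y)\,dy=1$ for all $z$. Put
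\[
q(z)=\Re\int\frac{q_{x_0+iy}(z)}{M(x_0+iy)}\,\omega(y)\,dy.
\]
Then $|q|\le Cq_{x_0}$, so $q\in L_p(P_Z)$. By Fubini's theorem, $\E[\pi q\mid U]=\Re\int\E[q_{x_0+iy}\mid U]\,\omega(y)\,dy=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The density $\bar p(u,z)$ of $\bar P$ is proportional to $p(u,z)e^{-u^\top Ju/2}$. The law $\bar P$ has the same $v$, the same $\kappa$, and the same conditional law of $Z$ given $U$ as $P$. We write $\bar\E$ for its expectation. For a bounded function $\Delta(u,w)$, define
\[
m_\Delta(z,w)=\int\Delta(u,w)\,\ell(\alpha^\top z+\beta^\top u)\,p(w\mid u)\,p(u,z)\,du,\qquad
\chi^2(\Delta)=\iint\frac{m_\Delta^2}{m_1}\,dz\,dw.
\]
By the Cauchy--Schwarz inequality, $\chi^2(\Delta)\le\E[\Delta^2]$. By Assumption \ref{ass:outcome} and Jensen's inequality,
\begin{equation}
\label{eq:m1}
m_1(z,w)\ge c\,\bar p(z)\,\bar\E[e^{-c_1|U|}\mid Z=z]\ge c'\,\bar p(z)e^{-C|z|}\qquad\text{for }w\in\mathcal B.
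\end{equation}

Suppose $|\Delta|\le1$, and compare $\mu=1/2$ with $\mu=(1+\Delta)/2$. The values of $\psi_0$ differ by $\E[\Delta]/2$, and the chi-squared divergence between the laws of one observation is $\chi^2(\Delta)$. If $n\chi^2(\Delta)\le1$, the total variation distance between the laws of the samples is at most $\frac12\sqrt{e-1}<2/3$. Le Cam's two-point argument then gives
\begin{equation}
\label{eq:lecam}
\Risk_n\ge|\E[\Delta]|/12.
\end{equation}

\emph{Part (i).} If $p<\infty$, choose a finite $p_1>p$ with $\kappa>\bar\kappa_{p_1}$. Otherwise put $p_1=\infty$. The proof of Theorem \ref{thm:complete}(i) gives a null function $g=\Re e^{Q}$ for $\bar P$ with $\bar\E[g]=1$, where $Q$ is a complex polynomial of degree at most two. By \eqref{eq:slack}, the function
\[
G(u)=\exp\big\{\Re Q(u)+(c_1+1)(1+|u|^2)^{1/2}\big\}
\]
belongs to $L_{p_1}(\bar P_U)$. Fix a smooth $\omega:\R\to[0,1]$ that equals one on $(-\infty,-1]$ and zero on $[0,\infty)$. For $K>0$, put
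\[
g_K=g\,\omega(\log(G/K)),\qquad
\Delta(u,w)=\frac{c_0\,g_K(u)\,e^{-u^\top Ju/2}\,I(w\in\mathcal B)}{K\,p(w\mid u)}.
\]
Since $|g_K(u)|e^{c_1|u|}\le K$, we have $|\Delta|\le1$. For a constant $c>0$ not depending on $K$,
\[
\E[\Delta]=c\operatorname{vol}(\mathcal B)K^{-1}\bar\E[g_K],\qquad m_\Delta(z,w)=cK^{-1}I(w\in\mathcal B)\,\bar p(z)\,\bar\E[\pi g_K\mid Z=z].
\]
By dominated convergence, $\bar\E[g_K]\ge1/2$ for all large $K$.

If $p=\infty$, then $G$ is bounded, so $g_K=g$ for a fixed large $K$. Then $m_\Delta=0$, and the two observed laws coincide. This proves the claims for $p=\infty$.

Let $p<\infty$. Choose $\eta>0$ so small that $p_0=1+\bar\rho^2(1+\eta)$ satisfies $p_1/p_0\ge p/(1+\bar\rho^2)>1$. Put $G_K=G\,I(G>K/e)$. Since $g$ is a null function,
\[
|\bar\E[\pi g_K\mid Z]|=|\bar\E[\pi(g-g_K)\mid Z]|\le\bar\E[G_K\mid Z].
\]
We now use \eqref{eq:m1}, H\"older's inequality, and (F4), with all norms under $\bar P$:
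\[
\chi^2(\Delta)\le\frac{C}{K^2}\,\bar\E\big[e^{C|Z|}\,\bar\E[G_K\mid Z]^2\big]
\le\frac{C'}{K^2}\big\|\bar\E[G_K\mid Z]\big\|_{2+\eta}^2
\le\frac{C'}{K^2}\|G_K\|_{p_0}^2.
\]
Moreover, $\|G_K\|_{p_0}^{p_0}\le(K/e)^{p_0-p_1}\|G\|_{p_1}^{p_1}$. Hence $\chi^2(\Delta)\le C''K^{-2p_1/p_0}$. Take $K$ to be a large constant times $n^{(1+\bar\rho^2)/(2p)}$. Then $n\chi^2(\Delta)\le1$, and \eqref{eq:lecam} gives the bound.

\emph{Part (ii).} Suppose that for some $L<\infty$ we had $|\E[\Delta]|\le L\chi(\Delta)$ for all bounded $\Delta$. The quantity $\chi(\Delta)$ is the norm of $m_\Delta/m_1$ in $L_2(m_1)$. The Hahn--Banach and Riesz theorems would then give $q\in L_2(m_1)$ with
\[
\E[\Delta]=\iint q\,m_\Delta\,dz\,dw=\E[\pi\,q(Z,W)\,\Delta(U,W)]\qquad\text{for all bounded }\Delta.
\]
So for almost every $w\in\mathcal B$, the function $q(\cdot,w)$ would solve \eqref{eq:latent}. By \eqref{eq:m1} and the Cauchy--Schwarz inequality, it would also belong to $L_1(\bar P_Z)$. This contradicts Theorem \ref{thm:bridge}(i) for $\bar P$.

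Hence, for every $L$, there is a bounded $\Delta$ with $|\E[\Delta]|>L\chi(\Delta)$. Apply \eqref{eq:lecam} to $\Delta/\{\sqrt n\,\chi(\Delta)\}$ for large $n$, or to a fixed small multiple of $\Delta$ if $\chi(\Delta)=0$. We obtain $\liminf_n\sqrt n\,\Risk_n\ge L/12$, and $L$ was arbitrary.

\emph{Part (iii).} If $f$ is smooth with all derivatives bounded, integration by parts gives $\E[(f-f'')(W)\mid U]=f(U)$. Therefore, with $f(u)=\E[\Delta\mid U=u]$, the regression $\mu=(1+\Delta)/2$ has the outcome bridge function $h_0=(1+f-f'')/2$. Since we may multiply $\Delta$ by a small constant, it suffices to bound the derivatives of $f$ uniformly in $n$.

In part (i), $f$ is a constant multiple of $g_K/K$. Each derivative of $g_K$ is bounded by a polynomial in $|u|$, not depending on $K$, times $e^{\Re Q}I(G\le K)\le Ke^{-|u|}$. This gives the required bound. In part (ii), both $\E[\Delta]$ and $\chi(\Delta)$ are continuous on $L_2(P_{U,W})$, so $\Delta$ may be taken smooth and compactly supported. Then $f(u)=\E[\Delta(u,u+\varepsilon_W)]$ is also smooth and compactly supported.
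\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:scalar}]
Here $\bar P=P$, $\alpha=-r$, $\beta=1$, $\Omega_U=\Omega_Z=1/(1-\rho^2)$, and $\Gamma=\rho/(1-\rho^2)$. Thus $\kappa$ has the sign of $r$. With $t_p=1-(1-\rho^2)/p$, we have for $r\ne0$
\[
\frac{\kappa}{\kappa_p}=\frac{\rho}{r\,t_p},\qquad\frac{\kappa}{\kappa_p^*}=\frac{\rho r}{t_p}.
\]
Since $t_2=\rho r^*$, the second and third columns of the table follow from Theorems \ref{thm:complete} and \ref{thm:bridge}.

The risk bounds for $r<0$ and for $0<r<\rho$ are Theorem \ref{thm:lower}(ii) and Theorem \ref{thm:lower}(i) with $p=\infty$. For $\rho\le r<r^*$, Theorem \ref{thm:lower}(i) applies whenever
\[
\frac{1-\rho/r}{1-\rho^2}<\frac1p<\frac1{1+\rho^2}.
\]
This interval is nonempty because $r<r^*$. As $1/p$ decreases to its left endpoint, the exponent $(1+\rho^2)/(2p)$ decreases to $\theta r^*/r<1/2$. For all $r$, \eqref{eq:lecam} with the constant $\Delta=n^{-1/2}$ gives $\Risk_n\ge n^{-1/2}/12$.

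For the upper bounds, let $1<p\le2$ satisfy $\rho r>t_p$, which is equivalent to $1-1/p<\theta$. Theorem \ref{thm:bridge}(iv) gives a solution $q\in L_p(P_Z)$ of \eqref{eq:latent}. By Assumption \ref{ass:outcome}, $\psi_0=\E[I(A=a)q(Z)Y]$. The sample mean of $I(A=a)q(Z)I(|q(Z)|\le K)Y$ has bias at most $CK^{1-p}$ and variance at most $CK^{2-p}/n$, uniformly in $\mu$. Taking $K=n^{1/p}$ gives $\Risk_n\le Cn^{-(1-1/p)}$. If $r>r^*$, then $\theta>1/2$, and we take $p=2$. If $\rho<r<r^*$, we let $1-1/p$ increase to $\theta$. If $r=\rho$, the upper bound is trivial.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Choose an integer $m\ge1$ with $\nu(2m+2)/(2m+1)<1/2$. Let $X$ be uniform on $(0,1)$. Independently, let $(U,Z)\in\{-1,1\}^2$ have probabilities $(3+uz)/12$. Let $W=U$, let $Y=Y^{(0)}=Y^{(1)}$ be an independent uniform sign, and let
\[
P(A=1\mid U,Z,X)=\frac{3+X^mUZ}{2(3+UZ)}\in\Big[\frac38,\frac34\Big].
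\]
Given $X=x$, the probabilities of $(A,U,Z)=(1,u,z)$ and $(0,u,z)$ are $(3+x^muz)/24$ and $\{3+(2-x^m)uz\}/24$. Both $2\times2$ matrices are nonsingular, so completeness holds in both arms. For $a=1$, the unique bridge functions are $h_0=0$ and $q_0=2$, and $\psi_0=0$.

Every function of $(W,X)$ has the form $h_1(X)+h_2(X)W$, and its conditional expectation given $(Z,X)$ is $h_1(X)+h_2(X)Z/3$. Hence $\tau_h(\delta)\le3\delta$, and symmetrically $\tau_q(\delta)\le3\delta$.

Put $t=n^{-2\nu/(2m+1)}$. In every fold, use the deterministic estimators $\hat h=W\,I(X\le t)$ and $\hat q=2+Z\,I(X\le t)$. Their $L_2$ errors equal $\sqrt t\to0$. Since
\[
\E[AW\mid Z,X]=X^mZ/6,\qquad\E[AZ\mid W,X]=X^mW/6,
\]
their projected errors are at most $t^{m+1/2}=n^{-\nu}$. The left side of \eqref{eq:ratecond} is therefore at most $3n^{-2\nu}=o(n^{-1/2})$. However, $\hat\psi$ is an average of $n$ independent, uniformly bounded variables with mean
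\[
\E[A\hat q(Y-\hat h)+\hat h]=-\E[AZW\,I(X\le t)]=-\frac{t^{m+1}}{6(m+1)}.
\]
By the choice of $m$, $\sqrt n\,t^{m+1}\to\infty$. Chebyshev's inequality completes the proof.
\end{proof}

\end{document}
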